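\documentclass[conference, draftcls, onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\theoremstyle{plain}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}

\newcommand{\bvec}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pe}{P_{\mathrm{e}}}
\newcommand{\Rcr}{R_{\mathrm{cr}}}
\newcommand{\Ecr}{E_{\mathrm{cr}}}

\allowdisplaybreaks[4]

\begin{document}

\title{Errors-and-Erasures Channels Minimize the Reliability Function at Every Rate for a Fixed Symmetric Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper compares the reliability functions of discrete memoryless channels which have $n$ inputs and the same symmetric capacity, i.e., the same mutual information under the uniform input.
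We prove that, at every positive rate below this capacity, the minimum is attained by an errors-and-erasures channel.
One explicit channel attains it at all rates up to its critical rate, although the value of the reliability function is unknown in part of that range.
The main tool is a converse to the union bound for mixtures of $n$-ary symmetric channels, which include all binary-input symmetric channels with finitely many outputs.
On such a channel, the union--Bhattacharyya bound is exponentially tight for every code whose maximal error probability has an exponent exceeding the reliability at the critical rate.
Hence, below the critical rate, the reliability function of such a channel depends only on $n$ and the Bhattacharyya parameter.
Finally, among channels symmetric under all input permutations, we show that a random list channel attains the maximum at every rate.
\end{abstract}

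\section{Introduction}

The reliability function is the best exponent of the error probability at a given rate, and channels of equal capacity can have very different reliability functions.
Guill\'{e}n i F\`{a}bregas, Land, and Martinez \cite{fabregas} and Alsan \cite{alsan} found the extremes of Gallager's $E_{0}$ function for binary inputs.
Sakai and Iwata \cite{sakai} found them for any number of equiprobable inputs, as recalled in Section \ref{subsect:prev}.
These results order the classical \emph{bounds} on the reliability function.
However, the bounds do not meet below the critical rate, and there the reliability function is not completely known even for the binary symmetric channel (BSC).
For binary-input symmetric channels, this difficulty can be avoided, because the BSC is the least capable and the binary erasure channel (BEC) is the most capable channel of a given capacity \cite{geng, sasoglu}.

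In this study, we find the channel with the smallest reliability function for every input size, every symmetric capacity, and every positive rate below it.
The answer is given in Theorem \ref{th:worst} of Section \ref{subsect:DMC}, and no symmetry is assumed of the competing channels.
Theorem \ref{th:best} gives the opposite extreme among channels symmetric under all input permutations.
Section \ref{subsect:special} describes the worst channel at low rates in closed form.

The main step is Theorem \ref{th:union}.
It shows that, on a mixture of $n$-ary symmetric channels, the distance distribution determines the error exponent of every code whose maximal error exponent exceeds the reliability at the critical rate.
Theorem \ref{th:reliability} deduces that the reliability function of such a channel equals the best union bound exponent up to the critical rate.
This lets us compare reliability functions without computing them.
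The closest earlier works are those of Litsyn \cite{litsyn}, Cohen and Merhav \cite{cohen}, Barg and McGregor \cite{barg}, and Burnashev \cite{burnashev}.
They bound the error probability from below through the distance distribution by estimating overlaps of pairwise error events.
In particular, \cite{barg, burnashev} show that the random coding exponent of the BSC is exact on an interval below the critical rate.
Our proof instead applies the subadditivity of relative entropy to the terms of the union bound.
We are not aware of an earlier result which covers all codes down to the critical exponent.

\section{Preliminaries}

\subsection{Channels, codes, and their exponents}

All alphabets are finite, logarithms are natural, and $\eta(t) \triangleq t \ln t$ with $\eta(0) = 0$.
For $n \ge 2$, write $\mathcal{P}_{n}$ for the set of probability vectors on $\mathcal{X} = \{1, \dots, n\}$, and $\bvec{u}_{m}$ for the uniform distribution on $\{1, \dots, m\}$.
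Following \cite{sakai}, we put
\begin{align}
\bvec{v}_{n}(p) \triangleq (1-(n-1)p, p, \dots, p), \qquad H_{\bvec{v}_{n}}(p) \triangleq H(\bvec{v}_{n}(p))
\end{align}
for $p \in [0, \frac{1}{n}]$, where $H$ is the Shannon entropy.

Let $W$ be a discrete memoryless channel (DMC) with input alphabet $\mathcal{X}$.
Under the uniform input, let $Y$ be the output and $\bvec{p}_{Y} \in \mathcal{P}_{n}$ the posterior distribution of the input.
The symmetric capacity, Gallager's function, and the Bhattacharyya parameter are
\begin{align}
I(W) & \triangleq \ln n - \E[H(\bvec{p}_{Y})], \\
E_{0}(\rho, W) & \triangleq - \ln \sum_{y} \Big( \frac{1}{n} \sum_{x} W(y \mid x)^{\frac{1}{1+\rho}} \Big)^{1+\rho}
= \rho \ln n - \ln \E \big[ \| \bvec{p}_{Y} \|_{\frac{1}{1+\rho}} \big], \label{eq:E0} \\
Z(W) & \triangleq \frac{1}{n(n-1)} \sum_{x \neq x'} \sum_{y} \sqrt{W(y \mid x) W(y \mid x')} ,
\end{align}
where $\| \bvec{p} \|_{\alpha} = (\sum_{x} p_{x}^{\alpha})^{1/\alpha}$.
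Note that
\begin{align}
\mathrm{e}^{-E_{0}(1, W)} = \frac{1 + (n-1) Z(W)}{n} . \label{eq:cutoff}
\end{align}
The function $E_{0}$ is concave in $\rho$, and its $\rho$-derivative $E_{0}'$ satisfies $E_{0}'(0, W) = I(W)$ \cite{gallager}.
We define the critical rate and the critical exponent by
\begin{align}
\Rcr(W) \triangleq E_{0}'(1, W), \qquad \Ecr(W) \triangleq E_{0}(1, W) - \Rcr(W) .
\end{align}

An $(N, M)$ code is a list $\mathcal{C} = (\bvec{c}_{1}, \dots, \bvec{c}_{M})$ of $M \ge 2$ words of $\mathcal{X}^{N}$, not necessarily distinct.
Let $\Pe(\mathcal{C}, W)$ be its average error probability under maximum-likelihood decoding, and let $\Pe(N, M, W)$ be the minimum over all $(N, M)$ codes.
For $R > 0$ and $M_{N} \triangleq \lceil \mathrm{e}^{NR} \rceil$, the reliability function is
\begin{align}
E(R, W) \triangleq \limsup_{N \to \infty} - \frac{1}{N} \ln \Pe(N, M_{N}, W) . \label{eq:rel}
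\end{align}
For $z \in (0, 1)$, the union--Bhattacharyya sum of a code is
\begin{align}
U(\mathcal{C}, z) \triangleq \frac{1}{M} \sum_{m \neq m'} z^{d(\bvec{c}_{m}, \bvec{c}_{m'})} ,
\end{align}
where $d$ is the Hamming distance.
Let $U(N, M, z)$ be its minimum over all $(N, M)$ codes, and put
\begin{align}
B_{n}(R, z) \triangleq \limsup_{N \to \infty} - \frac{1}{N} \ln U(N, M_{N}, z) .
\end{align}
This quantity depends only on the Hamming space and not on a channel.

We next introduce the channels used in this study.
The \emph{$n$-ary symmetric channel} with parameter $p \in [0, \frac{1}{n}]$ outputs each wrong symbol with probability $p$.
For $p = \frac{1}{n}$, it is equivalent to an erasure.

\begin{definition}
\label{def:mixture}
A \emph{symmetric mixture} is a DMC $V$ with $0 < I(V) < \ln n$ which draws a state from a finite set, independently of the input, and outputs the state together with the output of an $n$-ary symmetric channel whose parameter depends on the state.
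\end{definition}

Such a channel has $0 < Z(V) < 1$.
For $n = 2$, every binary-input output-symmetric channel which is neither useless nor perfect is equivalent to a symmetric mixture.

\begin{definition}
\label{def:EE}
Fix $C \in (0, \ln n)$, and let $p_{C}$ satisfy $\ln n - H_{\bvec{v}_{n}}(p_{C}) = C$.
For $p \in [0, p_{C}]$, the \emph{errors-and-erasures channel} $V[p]$ acts as the $n$-ary symmetric channel with parameter $p$ with probability $C / (\ln n - H_{\bvec{v}_{n}}(p))$, and outputs an erasure otherwise.
\end{definition}

Each $V[p]$ is, up to equivalence, a symmetric mixture with $I(V[p]) = C$.

\subsection{Bounds on the reliability function and the $E_{0}$ function}
\label{subsect:prev}

We use two known results.
The first combines the random coding bound and the sphere-packing bound \cite{gallager, sgb}.
In its second part, the uniform input is optimal by symmetry.

\begin{theorem}
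\label{th:classical}
Every DMC $W$ satisfies $E(R, W) \ge \max_{0 \le \rho \le 1} [E_{0}(\rho, W) - \rho R]$.
Equality holds if $W$ is a symmetric mixture and $R \ge \Rcr(W)$.
\end{theorem}

The second collects Lemmas 2 and 5, Theorem 4, and Fact 2 of Sakai and Iwata \cite{sakai}, rewritten by \eqref{eq:E0}.
Their extremal joint distribution becomes the channel $V_{\rho}$ below when the position of the large mass of $\bvec{v}_{n}$ is chosen uniformly.

\begin{theorem}
\label{th:SI}
Let $\rho \in (0, 1]$ and $\alpha = \frac{1}{1+\rho}$, and regard $\| \bvec{v}_{n}(p) \|_{\alpha}$ as a function of $H_{\bvec{v}_{n}}(p)$.
If $n \ge 3$, this function is first strictly concave and then strictly convex, and there is a unique $p_{n}^{\ast}(\alpha) \in (0, \frac{1}{n})$ at which its tangent passes through $(\ln n, \| \bvec{u}_{n} \|_{\alpha})$.
If $n = 2$, it is strictly concave, and we put $p_{2}^{\ast}(\alpha) = \frac{1}{2}$.
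In both cases, $p_{n}^{\ast}(\frac{1}{2}) = \frac{1}{n(n-1)}$.
For $C \in (0, \ln n)$, the channel
\begin{align}
V_{\rho} \triangleq V[\min \{ p_{n}^{\ast}(\alpha), p_{C} \}]
\end{align}
satisfies $E_{0}(\rho, W) \ge E_{0}(\rho, V_{\rho})$ for every $n$-input DMC $W$ with $I(W) = C$.
\end{theorem}

\section{Bounds on the reliability function at all rates}

We begin with the elementary properties of the union bound.
The random relabeling in the proof is the device used in \cite{sta} to average Bhattacharyya coefficients.

\begin{lemma}
\label{lem:B}
Let $z \in (0, 1)$ and $R > 0$.
\begin{itemize}
\item[(i)] If $0 < I(W) < \ln n$, then $E(R, W) \ge B_{n}(R, Z(W)) \ge E_{0}(1, W) - R$.
\item[(ii)] $U(N, M, z) / (M-1)$ is nondecreasing in $M$. Hence, $B_{n}(R, z) + R$ is nonincreasing in $R$.
\item[(iii)] $U(N-k, M, z) \le z^{-k} U(N, M, z)$ for $0 \le k < N$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}[Proof of Lemma \ref{lem:B}]
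The union bound gives
\begin{align}
\Pe(\mathcal{C}, W) \le \frac{1}{M} \sum_{m \neq m'} \prod_{i=1}^{N} \sum_{y} \sqrt{W(y \mid c_{m,i}) W(y \mid c_{m',i})} . \label{eq:union}
\end{align}
Apply an independent uniform permutation of $\mathcal{X}$ to each coordinate of the code.
The mean of the right-hand side is then $U(\mathcal{C}, Z(W))$, which proves the first inequality of (i).
The second follows from \eqref{eq:cutoff} by averaging $U$ over independent uniform codewords.
For (ii), a uniformly chosen subcode of size $M'$ has mean sum $\frac{M'-1}{M-1} U(\mathcal{C}, z)$.
For (iii), delete $k$ coordinates.
\end{IEEEproof}

To reverse the union bound, we need a single-letter inequality.
Let $V$ be a symmetric mixture with output alphabet $\mathcal{Y}$, and write $Z = Z(V)$.
For $x \in \mathcal{X}$ and a nonnegative vector $\bvec{r} \in \mathbb{R}^{n}$, we define
\begin{align}
a_{x}(y) \triangleq \sqrt{V(y \mid x)}, \qquad
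\bar{a}_{\bvec{r}}(y) \triangleq \sum_{x} r_{x} a_{x}(y), \qquad
\gamma_{x}(\bvec{r}) \triangleq \sum_{y} a_{x}(y) \bar{a}_{\bvec{r}}(y),
\end{align}
and
\begin{align}
\Phi_{x}(\bvec{r}) \triangleq \sum_{y} \big[ a_{x}(y) \, \eta(\bar{a}_{\bvec{r}}(y)) - \bar{a}_{\bvec{r}}(y) \, \eta(a_{x}(y)) \big] - \eta(\gamma_{x}(\bvec{r})) . \label{eq:Phi}
\end{align}
The function $\Phi_{x}$ is continuous.
For $\bvec{r} \neq \bvec{0}$, it is a weighted relative entropy:
\begin{align}
\Phi_{x}(\bvec{r}) = \gamma_{x}(\bvec{r}) \, D \Big( \frac{a_{x} \bar{a}_{\bvec{r}}}{\gamma_{x}(\bvec{r})} \, \Big\| \, V(\cdot \mid x) \Big) \ge 0 . \label{eq:Phi_div}
\end{align}
For $\bvec{q} \in \mathcal{P}_{n}$, we have $\gamma_{x}(\bvec{q}) = Z + (1-Z) q_{x}$, and we put $S(\bvec{q}) \triangleq \sum_{x} q_{x} \gamma_{x}(\bvec{q}) \ge Z$.

\begin{lemma}
\label{lem:single}
For every symmetric mixture $V$ and every $\bvec{q} \in \mathcal{P}_{n}$,
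\begin{align}
\sum_{x} q_{x} \Phi_{x}(\bvec{q}) \le \Ecr(V) \, S(\bvec{q}) , \label{eq:single}
\end{align}
with equality at $\bvec{q} = \bvec{u}_{n}$.
\end{lemma}

The proof of Lemma \ref{lem:single} is deferred to Appendix \ref{app:single}.
With it, we obtain the converse to the union bound.

\begin{theorem}
\label{th:union}
For every symmetric mixture $V$ and every $\epsilon > 0$, there is a constant $K = K(V, \epsilon)$ with the following property.
If an $(N, M)$ code $\mathcal{C}$ has a decoder whose maximal error probability on $V$ satisfies
\begin{align}
\lambda < \tfrac{1}{4} \, \mathrm{e}^{-N (\Ecr(V) + \epsilon)} , \label{eq:hyp}
\end{align}
then
\begin{align}
\mathrm{e}^{-K \sqrt{N}} \, U(\mathcal{C}, Z(V)) \le \Pe(\mathcal{C}, V) \le U(\mathcal{C}, Z(V)) . \label{eq:tight}
\end{align}
\end{theorem}

The idea is to regard the terms of the union bound as a probability distribution.
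If many codewords compete at a typical output, then each output letter is only mildly tilted, and errors are too likely for \eqref{eq:hyp} to hold.
Otherwise, a positive fraction of the terms involve one distinguished codeword per output, and these terms are not overcounted.

\begin{IEEEproof}[Proof of Theorem \ref{th:union}]
The upper bound is \eqref{eq:union}, since all pairs of distinct inputs of $V$ have the Bhattacharyya coefficient $Z$.
For the lower bound, put $A_{m}(\bvec{y}) \triangleq \prod_{i} a_{c_{m,i}}(y_{i})$ and $U = U(\mathcal{C}, Z)$.
Let $(J, J', \bvec{Y})$ have the distribution
\begin{align}
\mu(m, m', \bvec{y}) \triangleq \frac{A_{m}(\bvec{y}) A_{m'}(\bvec{y})}{M U} \, \mathbf{1}\{ m \neq m' \} . \label{eq:mu}
\end{align}
Let $\mathrm{e}^{-L}$ be the smallest positive transition probability of $V$, and write $\Ecr = \Ecr(V)$.
Note that $\Ecr \ge 0$ by \eqref{eq:Phi_div} and Lemma \ref{lem:single}.
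Fix $\beta \in (0, \frac{1}{4})$ such that
\begin{align}
\frac{\Ecr + \beta + L \beta}{1 - 2\beta} \le \Ecr + \epsilon . \label{eq:beta}
\end{align}

\emph{Step 1: one output letter given all the others.}
Let $\bvec{y}_{\sim i}$ denote $\bvec{y}$ without its $i$th letter.
Fix $i$ and a value $\bvec{y}_{\sim i}$ of positive probability, and put $x_{m} = c_{m,i}$.
Define a probability vector on the messages by $\pi_{m} \propto \prod_{k \neq i} a_{c_{m,k}}(y_{k})$, and let
\begin{align}
\tau_{i} \triangleq \max_{m} \pi_{m}, \qquad
q_{x} \triangleq \sum_{m : x_{m} = x} \pi_{m}, \qquad
\bvec{r}_{m} \triangleq \bvec{q} - \pi_{m} \bvec{e}_{x_{m}} ,
\end{align}
where $\bvec{e}_{x}$ is the $x$th unit vector.
Summing \eqref{eq:mu} over $m'$, we get
\begin{align}
\mu(J = m, Y_{i} = y \mid \bvec{y}_{\sim i}) = \frac{\pi_{m} \, a_{x_{m}}(y) \, \bar{a}_{\bvec{r}_{m}}(y)}{S(\bvec{q}) - \sum_{k} \pi_{k}^{2}} . \label{eq:cond}
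\end{align}
Therefore, by \eqref{eq:Phi_div},
\begin{align}
D_{i}(\bvec{y}_{\sim i})
\triangleq \sum_{m} \mu(m \mid \bvec{y}_{\sim i}) \, D \big( \mu_{Y_{i} \mid J = m, \bvec{y}_{\sim i}} \, \big\| \, V(\cdot \mid x_{m}) \big)
= \frac{\sum_{m} \pi_{m} \Phi_{x_{m}}(\bvec{r}_{m})}{S(\bvec{q}) - \sum_{k} \pi_{k}^{2}} . \label{eq:Di}
\end{align}
Each conditional distribution here is supported on the support of $V(\cdot \mid x_{m})$, and so $D_{i} \le L$ always holds.

Now suppose that $\tau_{i} \le \delta$.
Then $\| \bvec{r}_{m} - \bvec{q} \|_{1} \le \delta$ for all $m$, and $\sum_{k} \pi_{k}^{2} \le \delta$.
Since each $\Phi_{x}$ is uniformly continuous on $[0, 1]^{n}$, the numerator of \eqref{eq:Di} differs from $\sum_{x} q_{x} \Phi_{x}(\bvec{q})$ by at most a quantity which depends only on $V$ and $\delta$ and vanishes as $\delta \to 0$.
By Lemma \ref{lem:single} and $S(\bvec{q}) \ge Z$, we can thus fix $\delta \in (0, Z\beta / (2 |\mathcal{Y}|))$, depending only on $V$ and $\beta$, such that
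\begin{align}
\tau_{i} \le \delta \ \Longrightarrow \ D_{i}(\bvec{y}_{\sim i}) \le \Ecr + \beta . \label{eq:diffuse1}
\end{align}
Let $\varphi$ be the decoder in \eqref{eq:hyp}.
If $\tau_{i} \le \delta$, every probability in \eqref{eq:cond} is at most $2\delta / Z$.
The decoder selects one message for each value of $Y_{i}$, and hence
\begin{align}
\tau_{i} \le \delta \ \Longrightarrow \ \mu(J = \varphi(\bvec{Y}) \mid \bvec{y}_{\sim i}) \le \beta . \label{eq:diffuse2}
\end{align}

\emph{Step 2: there is an $i$ with $\mu(\tau_{i} > \delta) > \beta$.}
Suppose not.
Let $\nu(m, \bvec{y}) \triangleq \mu(J = m) A_{m}(\bvec{y})^{2}$, which describes the transmission of the message $J$ over $V$.
Given $J$, the distribution $\nu$ is a product.
By the chain rule, $D(\mu_{J\bvec{Y}} \| \nu)$ is the sum over $i$ of the mean relative entropy of the distribution of $Y_{i}$, given $(J, Y_{1}, \dots, Y_{i-1})$, from $V(\cdot \mid c_{J,i})$.
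By convexity, each term can only increase when we condition on $(J, \bvec{Y}_{\sim i})$ instead.
This is Han's inequality for relative entropies \cite[Ch.~4]{blm}.
Together with \eqref{eq:diffuse1} and $D_{i} \le L$, it gives
\begin{align}
D(\mu_{J\bvec{Y}} \| \nu) \le \sum_{i=1}^{N} \E_{\mu}[D_{i}(\bvec{Y}_{\sim i})] \le N (\Ecr + \beta + L\beta) . \label{eq:upperD}
\end{align}
On the other hand, the event $\{ J \neq \varphi(\bvec{Y}) \}$ has probability at most $\lambda$ under $\nu$, and at least $1 - 2\beta$ under $\mu$ by \eqref{eq:diffuse2}.
The data processing inequality gives
\begin{align}
D(\mu_{J\bvec{Y}} \| \nu) \ge (1 - 2\beta) \ln \frac{1}{\lambda} - \ln 2 . \label{eq:lowerD}
\end{align}
Combining \eqref{eq:beta}, \eqref{eq:upperD}, and \eqref{eq:lowerD}, we obtain $\ln (1/\lambda) \le N (\Ecr + \epsilon) + 2 \ln 2$.
This contradicts \eqref{eq:hyp}.

\emph{Step 3: from Step 2 to the lower bound.}
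Take $i$ as in Step 2, and let $m^{\ast} = m^{\ast}(\bvec{y}_{\sim i})$ be a message with $\pi_{m^{\ast}} = \tau_{i}$, chosen arbitrarily when $\bvec{y}_{\sim i}$ has probability zero.
Given $\bvec{y}_{\sim i}$, the probability of a pair $m \neq m'$ is proportional to $\pi_{m} \pi_{m'}$ times either $1$ or $Z$.
In particular, $\tau_{i} < 1$ and
\begin{align}
\mu(J' = m^{\ast} \mid \bvec{y}_{\sim i}) \ge \frac{Z \tau_{i} (1 - \tau_{i})}{1 - \tau_{i}^{2}} \ge \frac{Z \tau_{i}}{2} .
\end{align}
Thus, $\mu(J' = m^{\ast}) \ge 2c$, where $c \triangleq \beta Z \delta / 4$.

Given $(J, J')$, the letters of $\bvec{Y}$ are independent, and $\Lambda \triangleq \ln (A_{J'}(\bvec{Y}) / A_{J}(\bvec{Y}))$ is a sum of $N$ terms bounded by $L/2$ in absolute value.
Each term has mean zero, since exchanging the two input symbols in the output alphabet preserves its distribution and reverses its sign.
By Chebyshev's inequality, $\mu(|\Lambda| > K_{1} \sqrt{N}) \le c$ for $K_{1} \triangleq L / (2\sqrt{c})$.
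Hence, the event $\{ J' = m^{\ast}, |\Lambda| \le K_{1} \sqrt{N} \}$ has probability at least $c$.
Writing this out by \eqref{eq:mu}, we get
\begin{align}
c M U
& \le \mathrm{e}^{K_{1} \sqrt{N}} \sum_{\bvec{y}} \sum_{m \neq m^{\ast}} \min \{ A_{m}(\bvec{y})^{2}, A_{m^{\ast}}(\bvec{y})^{2} \} \\
& \overset{\text{(a)}}{\le} \mathrm{e}^{K_{1} \sqrt{N}} \sum_{\bvec{y}} \Big( \sum_{m} A_{m}(\bvec{y})^{2} - \max_{m} A_{m}(\bvec{y})^{2} \Big) \\
& = \mathrm{e}^{K_{1} \sqrt{N}} M \Pe(\mathcal{C}, V) .
\end{align}
In (a), if a most likely message differs from $m^{\ast}$, we bound its term by $A_{m^{\ast}}(\bvec{y})^{2}$, and we bound every other term by $A_{m}(\bvec{y})^{2}$.
The theorem follows with $K = K_{1} + \ln (1/c)$.
\end{IEEEproof}

\begin{theorem}
\label{th:reliability}
For every symmetric mixture $V$ and every $R \in (0, \Rcr(V)]$,
\begin{align}
E(R, V) = B_{n}(R, Z(V)) .
\end{align}
\end{theorem}

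\begin{IEEEproof}[Proof of Theorem \ref{th:reliability}]
By Lemma \ref{lem:B}(i), it suffices to bound $E(R, V)$ from above.
Take an optimal $(N, M_{N})$ code, with average error probability $P_{N}$.
Its best $M' = \lceil M_{N}/2 \rceil$ codewords form a code with maximal error probability at most $2 P_{N}$.
Let $k = \lceil (\ln 2) / R \rceil$, so that $M_{N-k} \le M'$.
For large $N$, Theorem \ref{th:union} shows that either $2 P_{N} \ge \frac{1}{4} \mathrm{e}^{-N(\Ecr(V) + \epsilon)}$ or
\begin{align}
2 P_{N} \ge \mathrm{e}^{-K\sqrt{N}} U(N, M', Z) \ge \mathrm{e}^{-K\sqrt{N}} Z^{k} \, U(N-k, M_{N-k}, Z) ,
\end{align}
where the last step uses (ii) and (iii) of Lemma \ref{lem:B}.
Letting $N \to \infty$ and then $\epsilon \to 0$, we get
\begin{align}
E(R, V) \le \max \{ B_{n}(R, Z), \Ecr(V) \} .
\end{align}
For $R \le \Rcr(V)$, Lemma \ref{lem:B}(i) gives $B_{n}(R, Z) \ge E_{0}(1, V) - R \ge \Ecr(V)$, which completes the proof.
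\end{IEEEproof}

For instance, a BSC and a BEC with the same Bhattacharyya parameter have the same reliability function at all rates below both critical rates.
More generally, an ordering of $E_{0}$ functions now yields an ordering of reliability functions.

\begin{corollary}
\label{cor:compare}
Let $V$ be a symmetric mixture, and let $W$ be any DMC with the same input alphabet and $0 < I(W) < \ln n$.
\begin{itemize}
\item[(i)] If $E_{0}(1, W) \ge E_{0}(1, V)$, then $E(R, W) \ge E(R, V)$ for all $R \in (0, \Rcr(V)]$.
\item[(ii)] If $E_{0}(\rho, W) \ge E_{0}(\rho, V)$ for all $\rho \in [0, 1]$, then $E(R, W) \ge E(R, V)$ for all $R > 0$.
\end{itemize}
\end{corollary}

\begin{IEEEproof}[Proof of Corollary \ref{cor:compare}]
In (i), we have $Z(W) \le Z(V)$ by \eqref{eq:cutoff}.
Since $U(\mathcal{C}, z)$ is nondecreasing in $z$, Lemma \ref{lem:B}(i) and Theorem \ref{th:reliability} give
\begin{align}
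E(R, W) \ge B_{n}(R, Z(W)) \ge B_{n}(R, Z(V)) = E(R, V) .
\end{align}
The remaining rates in (ii) are covered by Theorem \ref{th:classical}.
\end{IEEEproof}

\begin{remark}
Theorems \ref{th:classical} and \ref{th:reliability} give $B_{n}(R, Z(V)) = E_{0}(1, V) - R$ at $R = \Rcr(V)$.
By (i) and (ii) of Lemma \ref{lem:B}, this equality persists at all larger rates.
This has two consequences.

First, the exponent $\Ecr(V)$ in \eqref{eq:hyp} cannot be replaced by a smaller one.
Indeed, for $R$ slightly above $\Rcr(V)$, the value $E(R, V)$ is close to $\Ecr(V)$ and strictly larger than $B_{n}(R, Z(V))$.

Second, if $V$ and $V'$ are symmetric mixtures with $Z(V) = Z(V')$, then $E(R, V') = E_{0}(1, V') - R$ whenever $\Rcr(V) \le R \le \Rcr(V')$.
Taking for $V$ a BSC, we see for example that the random coding exponent of the BEC with erasure probability $\frac{1}{2}$ is exact from $0.256$ bits up to its critical rate of $\frac{1}{3}$ bits.
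\end{remark}

\subsection{Extremal discrete memoryless channels}
\label{subsect:DMC}

We now determine the smallest reliability function.
Fix $n \ge 2$ and $C \in (0, \ln n)$, let $V_{\rho}$ be the errors-and-erasures channels of Theorem \ref{th:SI}, and put $R^{\ast} \triangleq \Rcr(V_{1})$.

\begin{theorem}
\label{th:worst}
For every $R \in (0, C)$, there is $\rho(R) \in (0, 1]$ such that
\begin{align}
\min_{W : \, I(W) = C} E(R, W) = E(R, V_{\rho(R)}) , \label{eq:worst}
\end{align}
where $W$ ranges over all DMCs with $n$ inputs.
More precisely,
\begin{itemize}
\item[(i)] if $R \le R^{\ast}$, then one can take $\rho(R) = 1$, and the minimum equals $B_{n}(R, Z(V_{1}))$, and
\item[(ii)] if $R > R^{\ast}$, then the minimum equals $\max_{0 < \rho \le 1} [E_{0}(\rho, V_{\rho}) - \rho R]$, and $\rho(R)$ attains this maximum.
\end{itemize}
\end{theorem}

\begin{IEEEproof}[Proof of Theorem \ref{th:worst}]
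Part (i) follows from Theorem \ref{th:SI} with $\rho = 1$, Corollary \ref{cor:compare}(i), and Theorem \ref{th:reliability}.

For (ii), we first check that $V_{\rho}$ depends continuously on $\rho \in (0, 1]$.
Write $\| \bvec{v}_{n}(p) \|_{\alpha} = \psi(h)$, where $h = H_{\bvec{v}_{n}}(p)$ and $\alpha = \frac{1}{1+\rho}$.
For the channel $V[p]$,
\begin{align}
\E[\| \bvec{p}_{Y} \|_{\alpha}] = \psi(\ln n) - C \sigma(h), \qquad \sigma(h) \triangleq \frac{\psi(\ln n) - \psi(h)}{\ln n - h} .
\end{align}
The function $(\ln n - h)^{2} \sigma'(h) = \psi(\ln n) - \psi(h) - (\ln n - h) \psi'(h)$ tends to zero as $h \to \ln n$, and its derivative is $-(\ln n - h) \psi''(h)$.
By the shape of $\psi$ stated in Theorem \ref{th:SI}, $\sigma$ strictly decreases for $p < p_{n}^{\ast}(\alpha)$ and strictly increases for $p > p_{n}^{\ast}(\alpha)$.
Hence, $\min \{ p_{n}^{\ast}(\alpha), p_{C} \}$ is the unique minimizer of $E_{0}(\rho, V[p])$ over the compact interval $[0, p_{C}]$.
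As this function is jointly continuous, the minimizer is continuous in $\rho$.

It follows that $r(\rho) \triangleq E_{0}'(\rho, V_{\rho})$ is continuous, where the derivative is taken with the channel held fixed.
We have $r(1) = R^{\ast}$.
Also, $r(\rho) \to C$ as $\rho \to 0$, because $E_{0}'(\rho, V[p])$ is uniformly continuous on $[0, 1] \times [0, p_{C}]$ and equals $C$ at $\rho = 0$.
Thus, we can choose $\rho = \rho(R)$ with $r(\rho) = R$.
By the concavity of $E_{0}(\cdot, V_{\rho})$, we have $R \ge \Rcr(V_{\rho})$, and $\rho$ maximizes $E_{0}(t, V_{\rho}) - tR$ over $t \in [0, 1]$.
Theorems \ref{th:classical} and \ref{th:SI} now give
\begin{align}
E(R, V_{\rho}) = E_{0}(\rho, V_{\rho}) - \rho R \le E_{0}(\rho, W) - \rho R \le E(R, W) .
\end{align}
Finally, $E_{0}(t, V_{t}) - tR \le E_{0}(t, V_{\rho}) - tR \le E_{0}(\rho, V_{\rho}) - \rho R$ for every $t \in (0, 1]$.
\end{IEEEproof}

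We next consider the largest reliability function.
Here a code may exploit an asymmetry between the inputs; for example, a single pair of nonconfusable inputs makes the reliability function infinite at low rates.
We therefore restrict attention to \emph{fully symmetric} channels, i.e., channels for which every permutation of the inputs can be compensated by a permutation of the outputs.
For them, $I(W)$ is the capacity.

\begin{definition}
Let $m = \lfloor n \mathrm{e}^{-C} \rfloor$.
The \emph{list channel} $T_{C}$ outputs a uniformly chosen subset of $\mathcal{X}$ which contains the input and has size $m$ or $m+1$.
The size is independent of the input, and the mean of its logarithm is $\ln n - C$.
\end{definition}

This channel is fully symmetric with capacity $C$, and it corresponds to the other extremal distribution of \cite{sakai}.
Let $I(\bvec{q}, W)$ denote the mutual information of $W$ under the input distribution $\bvec{q}$.

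\begin{lemma}
\label{lem:capable}
If $W$ is fully symmetric and $I(W) = C$, then $I(\bvec{q}, W) \le I(\bvec{q}, T_{C})$ for all $\bvec{q} \in \mathcal{P}_{n}$.
\end{lemma}

Appendix \ref{app:capable} contains the proof.
The lemma says that $T_{C}$ is more capable than $W$.
The passage from this order to codes is the standard one of \cite{km, sasoglu}.

\begin{theorem}
\label{th:best}
For every fully symmetric $n$-input DMC $W$ of capacity $C$ and every $R \in (0, C)$,
\begin{align}
E(R, V_{\rho(R)}) \le E(R, W) \le E(R, T_{C}) ,
\end{align}
and both bounds are attained in this class.
\end{theorem}

\begin{IEEEproof}[Proof of Theorem \ref{th:best}]
The lower bound is Theorem \ref{th:worst}, and both extremal channels are fully symmetric.
For the upper bound, let $\bvec{X}$ be the codeword of a uniform message in an $(N, M)$ code.
For any product channel,
\begin{align}
I(\bvec{X}; \bvec{Y}) = I(\bvec{X}; \bvec{Y}_{\sim i}) + I(X_{i}; Y_{i} \mid \bvec{Y}_{\sim i}) .
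\end{align}
Replacing $W$ by $T_{C}$ in coordinate $i$ leaves the first term unchanged and, by Lemma \ref{lem:capable}, does not decrease the second.
Hence, the conditional entropy of the message is no larger on $T_{C}$ than on $W$.
Put $P = \Pe(\mathcal{C}, W)$.
The bound $H(\bvec{p}) \ge 1 - \max_{j} p_{j}$ and Fano's inequality give, for every $\theta \in (0, 1)$,
\begin{align}
\Pe(\mathcal{C}, T_{C}) \le P \ln \frac{\mathrm{e} M}{P} \le P^{1-\theta} \Big( \ln (\mathrm{e} M) + \frac{1}{\theta} \Big) .
\end{align}
Thus, $E(R, T_{C}) \ge (1-\theta) E(R, W)$, and we let $\theta \to 0$.
\end{IEEEproof}

\subsection{A special case: the worst channel at low rates}
\label{subsect:special}

The channel $V_{1}$ of Theorem \ref{th:worst}(i) has a closed form.
Let $C_{n} \triangleq (1 - \frac{2}{n}) \ln (n-1)$.

\begin{fact}
\label{fact:explicit}
If $C \ge C_{n}$, then $V_{1}$ is the $n$-ary symmetric channel of capacity $C$.
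If $C < C_{n}$, then $V_{1}$ erases with probability $1 - C / C_{n}$, and an unerased symbol is wrong with probability $\frac{1}{n}$.
In the latter case,
\begin{align}
Z(V_{1}) = 1 - \frac{(n-2) C}{(n-1) \ln (n-1)}, \qquad
R^{\ast} = \frac{4 (n-1) \, C \ln \frac{n}{2\sqrt{n-1}}}{(n-2) \big( n \ln (n-1) - (n-2) C \big)} .
\end{align}
\end{fact}

\begin{IEEEproof}[Proof of Fact \ref{fact:explicit}]
At $p = \frac{1}{n(n-1)}$, we have $\ln n - H_{\bvec{v}_{n}}(p) = C_{n}$ and $\| \bvec{v}_{n}(p) \|_{1/2} = 4(n-1)/n$.
The first equality identifies $V_{1}$.
For $C < C_{n}$, the second gives
\begin{align}
1 + (n-1) Z(V_{1}) = \E[\| \bvec{p}_{Y} \|_{1/2}] = n - \frac{(n-2) C}{\ln (n-1)} .
\end{align}
Differentiating \eqref{eq:E0}, we get $R^{\ast} = \E[\| \bvec{p}_{Y} \|_{1/2} (\ln n - H(\tilde{\bvec{p}}_{Y}))] / \E[\| \bvec{p}_{Y} \|_{1/2}]$, where $\tilde{\bvec{p}}$ is the probability vector proportional to $(\sqrt{p_{x}})_{x}$.
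An erasure contributes nothing to the numerator, and $H(\tilde{\bvec{p}}_{Y}) = \ln (2\sqrt{n-1})$ for every other output.
\end{IEEEproof}

\section{Conclusion}

Theorem \ref{th:worst} shows that, among DMCs with given input size and symmetric capacity, an errors-and-erasures channel minimizes the reliability function at each rate.
Theorem \ref{th:best} gives the maximum among fully symmetric channels.
The low-rate part of Theorem \ref{th:worst} rests on Theorems \ref{th:union} and \ref{th:reliability}, which reduce the reliability function of every symmetric mixture below its critical rate to the single quantity $B_{n}(R, z)$.
We have not evaluated $B_{n}(R, z)$ at all rates, and we make no claim about channels compared at equal Shannon capacity when the uniform input is not optimal.

\appendices

\section{Proof of Lemma \ref{lem:single}}
\label{app:single}

\begin{IEEEproof}[Proof of Lemma \ref{lem:single}]
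By \eqref{eq:Phi},
\begin{align}
\sum_{x} q_{x} \Phi_{x}(\bvec{q})
= - \sum_{y} \bar{a}_{\bvec{q}}(y) \Big[ \sum_{x} q_{x} \eta(a_{x}(y)) - \eta(\bar{a}_{\bvec{q}}(y)) \Big] - \sum_{x} q_{x} \eta(\gamma_{x}(\bvec{q})) . \label{eq:expand}
\end{align}
At $\bvec{q} = \bvec{u}_{n}$, we have $\gamma_{x} = S = \mathrm{e}^{-E_{0}(1, V)}$, and differentiating \eqref{eq:E0} shows that the sum over $y$ equals $S \Rcr(V)$.
This proves the equality case.
In particular, $\Ecr = \Ecr(V) \ge 0$ by \eqref{eq:Phi_div}.

\emph{Reduction to one variable.}
A state with parameter $\frac{1}{n}$ contributes nothing to the sum over $y$ in \eqref{eq:expand}.
For every other state $k$, the outputs are the pairs $(k, j)$ with $j \in \mathcal{X}$, and we can write
\begin{align}
a_{x}(k, j) = \sqrt{\kappa_{k}} \, (s_{k} + \mathbf{1}\{ x = j \}), \qquad \kappa_{k} > 0, \quad s_{k} \ge 0 .
\end{align}
For $x \neq x'$, we have $1 - Z = \frac{1}{2} \sum_{y} (a_{x}(y) - a_{x'}(y))^{2} = \sum_{k} \kappa_{k}$ and $Z \ge \sum_{k} \kappa_{k} (2 s_{k} + n s_{k}^{2})$.
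Let $s$ be a random variable which equals $s_{k}$ with probability $\kappa_{k} / (1-Z)$, and put $\zeta \triangleq Z / (1-Z)$.
Then
\begin{align}
\E[s] \le \frac{\zeta}{2}, \qquad \gamma_{x}(\bvec{q}) = \frac{q_{x} + \zeta}{1 + \zeta} . \label{eq:mean_s}
\end{align}
For $t \in [0, 1]$, define $F_{s}(t) \triangleq t \, \eta(1+s) + (1-t) \, \eta(s) - \eta(t+s)$ and
\begin{align}
f(t) \triangleq - \E[(t+s) F_{s}(t)] - t (t + \zeta) \Big( \ln \frac{t + \zeta}{1 + \zeta} + \Ecr \Big) .
\end{align}
The output $(k, j)$ contributes $- \kappa_{k} (q_{j} + s_{k}) F_{s_{k}}(q_{j})$ to \eqref{eq:expand}.
Hence,
\begin{align}
\sum_{x} q_{x} \Phi_{x}(\bvec{q}) - \Ecr \, S(\bvec{q}) = (1-Z) \sum_{x} f(q_{x}) ,
\end{align}
and we must show that $\sum_{x} f(q_{x}) \le 0$.
Note that $f(0) = 0$ and $f(1) = -(1+\zeta) \Ecr \le 0$, and that $f(\frac{1}{n}) = 0$ by the equality case.

\emph{The function $f''$ is nondecreasing and concave.}
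For $t > 0$, differentiation gives
\begin{align}
f''(t) & = 2 \, \E[\ln (t+s) - \eta(1+s) + \eta(s)] - 2 \ln \frac{t + \zeta}{1 + \zeta} + \frac{\zeta}{t + \zeta} - 2 \Ecr , \label{eq:f2} \\
f'''(t) & = 2 \, \E \Big[ \frac{1}{t+s} \Big] - \frac{2}{t + \zeta} - \frac{\zeta}{(t + \zeta)^{2}} , \\
f''''(t) & = - 2 \, \E \Big[ \frac{1}{(t+s)^{2}} \Big] + \frac{2}{(t + \zeta)^{2}} + \frac{2 \zeta}{(t + \zeta)^{3}} .
\end{align}
For $l = 1, 2$, the convex function $s \mapsto (t+s)^{-l}$ lies above its tangent at $s = \zeta$.
By \eqref{eq:mean_s},
\begin{align}
\E[(t+s)^{-l}] \ge (t + \zeta)^{-l} + \frac{l \zeta}{2} (t + \zeta)^{-l-1} .
\end{align}
Therefore, $f''' \ge 0$ and $f'''' \le 0$.

\emph{The inequality $f''(\frac{3}{5}) \le 0$.}
Since $f'$ is convex, so is $f(t)/t = \int_{0}^{1} f'(ut) \, \mathrm{d}u$.
This ratio vanishes at $\frac{1}{n}$ and is nonpositive at $1$, and so $f(\frac{1}{2}) \le 0$.
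Moreover, with $b = 1 / (1+2s)$,
\begin{align}
(1 + 2s) F_{s}(\tfrac{1}{2}) = \frac{\eta(1+b) + \eta(1-b)}{4 b^{2}} = \frac{1}{2} \sum_{l=1}^{\infty} \frac{b^{2l-2}}{2l (2l-1)} \le \frac{\ln 2}{2} .
\end{align}
Thus, $f(\frac{1}{2}) \le 0$ implies
\begin{align}
\Ecr \ge \ln \frac{1 + \zeta}{\frac{1}{2} + \zeta} - \frac{\ln 2}{1 + 2\zeta} . \label{eq:Ecr_lower}
\end{align}
Next, for $t \ge \frac{1}{2}$ and $s > 0$,
\begin{align}
\ln \frac{t+s}{t} \le \ln (1 + 2s) \le \ln (1+s) + \frac{s}{1+s} \le \ln (1+s) + s \ln \Big( 1 + \frac{1}{s} \Big) = \eta(1+s) - \eta(s) ,
\end{align}
and the two ends agree at $s = 0$.
Hence, the expectation in \eqref{eq:f2} is at most $\ln t$.
We substitute this bound and \eqref{eq:Ecr_lower} into \eqref{eq:f2} at $t = \frac{3}{5}$.
With $\omega \triangleq 2\zeta / (1 + 2\zeta) \in (0, 1)$, the result is
\begin{align}
f''(\tfrac{3}{5}) \le 2 \ln \frac{3}{6 - \omega} + \frac{5 \omega}{6 - \omega} + 2 (1 - \omega) \ln 2 .
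\end{align}
The right-hand side is convex in $\omega$.
It equals $0$ at $\omega = 0$, and it equals $1 - \ln \frac{25}{9} < 0$ at $\omega = 1$.
Therefore, $f''(\frac{3}{5}) \le 0$, and so $f'' \le 0$ on $(0, \frac{3}{5}]$.

\emph{Completion of the proof.}
If $n = 2$, the concavity of $f''$ gives $f''(t) + f''(1-t) \le 2 f''(\frac{1}{2}) \le 0$.
Thus, $f(t) + f(1-t)$ is concave and symmetric about $\frac{1}{2}$, where it vanishes, and so it is nonpositive.
If $n \ge 3$, Taylor's formula and Jensen's inequality give, for all $t \in [0, 1]$,
\begin{align}
f(t) - f'(\tfrac{1}{n}) (t - \tfrac{1}{n})
& = (t - \tfrac{1}{n})^{2} \int_{0}^{1} (1-u) \, f'' \big( \tfrac{1}{n} + u (t - \tfrac{1}{n}) \big) \, \mathrm{d}u \\
& \le \tfrac{1}{2} (t - \tfrac{1}{n})^{2} \, f'' \big( \tfrac{2}{3n} + \tfrac{t}{3} \big) \le 0 ,
\end{align}
because $\frac{2}{3n} + \frac{t}{3} \le \frac{5}{9} < \frac{3}{5}$.
Putting $t = q_{x}$ and summing over $x$, we obtain $\sum_{x} f(q_{x}) \le 0$.
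\end{IEEEproof}

\section{Proof of Lemma \ref{lem:capable}}
\label{app:capable}

\begin{IEEEproof}[Proof of Lemma \ref{lem:capable}]
By continuity, we may assume that $\bvec{q}$ has positive entries.
Let $(w_{1}, \dots, w_{n})$ be a uniformly random rearrangement of $n \bvec{q}$, and put $G(\bvec{p}) \triangleq \E[\eta(\sum_{x} p_{x} w_{x})]$.
For a fully symmetric channel, the distribution of $\bvec{p}_{Y}$ is invariant under permutations, and so
\begin{align}
I(\bvec{q}, W) = C - D(\bvec{q} W \| \bvec{u}_{n} W) = C - \E[G(\bvec{p}_{Y})] . \label{eq:IqW}
\end{align}
For positive random variables $\xi$ and $\xi'$ with mean one and finitely many values, we will use the identity
\begin{align}
t (1-t) \frac{\mathrm{d}^{2}}{\mathrm{d} t^{2}} \E[\eta(t \xi + (1-t) \xi')] = e(t) \triangleq 1 - \E \Big[ \frac{\xi \xi'}{t \xi + (1-t) \xi'} \Big] , \label{eq:e}
\end{align}
in which $e$ is a concave function of $t$.

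\emph{For each real $\kappa$, the function $G + \kappa H$ is minimized at some $\bvec{u}_{j}$.}
Among the minimizers, take those with the smallest support, and among these, take one with the smallest $\| \bvec{p} \|_{2}$.
If it is not uniform on its support, we may assume by symmetry that $p_{1} > p_{2} > 0$.
Let $b = p_{1} + p_{2}$, and let $\ell(t)$ be the value of $G + \kappa H$ at $(bt, b(1-t), p_{3}, \dots, p_{n})$.
By \eqref{eq:e}, $t(1-t) \ell''(t) = e(t) - \kappa b$, where $e$ is concave and symmetric about $\frac{1}{2}$, hence nonincreasing on $[\frac{1}{2}, 1]$.
Since $\ell'(\frac{1}{2}) = 0$, the function $\ell$ is first nondecreasing and then nonincreasing on this interval, where either part may be empty.
Therefore, $t = \frac{1}{2}$ or $t = 1$ also gives a minimizer, which contradicts the choice of $\bvec{p}$.

\emph{The slopes $\kappa_{j} \triangleq (G(\bvec{u}_{j}) - G(\bvec{u}_{j+1})) / \ln \frac{j+1}{j}$ are nonincreasing in $j$.}
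For $1 \le j \le n-1$, let $\bar{w}_{j} = (w_{1} + \dots + w_{j}) / j$, and let $e_{j}$ be the function in \eqref{eq:e} for $(\xi, \xi') = (w_{n}, \bar{w}_{j})$.
The function $\E[\eta(t w_{n} + (1-t) \bar{w}_{j})]$ equals $G(\bvec{u}_{j})$ at $t = 0$.
At $t_{j} \triangleq \frac{1}{j+1}$, it equals $G(\bvec{u}_{j+1})$ and has derivative zero by exchangeability.
Integration by parts gives
\begin{align}
\kappa_{j} = \int_{0}^{t_{j}} \frac{e_{j}(t)}{1-t} \, \mathrm{d}t \bigg/ \int_{0}^{t_{j}} \frac{\mathrm{d}t}{1-t} . \label{eq:kappa}
\end{align}
For $j \le n-2$, we have $e_{j+1} \le e_{j}$.
Indeed, the fraction in \eqref{eq:e} is concave in $\xi'$, and $\bar{w}_{j+1}$ is the average of the $j+1$ means obtained by omitting one of its terms.
Moreover, $e_{j}$ is nondecreasing on $[0, t_{j}]$.
To see this, let $\Sigma = w_{1} + \dots + w_{j} + w_{n}$, and let $\theta_{1}, \dots, \theta_{j+1}$ be its terms divided by $\Sigma$.
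By exchangeability, $e_{j}'(t_{j})$ is a positive multiple of
\begin{align}
\E \Big[ \Sigma \sum_{k} \theta_{k} (1 - \theta_{k}) ((j+1) \theta_{k} - 1) \Big]
= \E \Big[ \Sigma \sum_{k < l} (\theta_{k} - \theta_{l})^{2} (1 - \theta_{k} - \theta_{l}) \Big] \ge 0 ,
\end{align}
and $e_{j}$ is concave.
Since $t_{j+1} < t_{j}$, these two facts and \eqref{eq:kappa} give $\kappa_{j+1} \le \kappa_{j}$.

Finally, take $\kappa = \kappa_{m}$ with $m = \lfloor n \mathrm{e}^{-C} \rfloor$.
By the two claims, both $\bvec{u}_{m}$ and $\bvec{u}_{m+1}$ minimize $G + \kappa H$, and hence so does every posterior of $T_{C}$.
The channels $W$ and $T_{C}$ have the same value of $\E[H(\bvec{p}_{Y})]$.
Therefore, $\E[G(\bvec{p}_{Y})]$ is at least as large for $W$ as for $T_{C}$, and the lemma follows from \eqref{eq:IqW}.
\end{IEEEproof}

\end{document}
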